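\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tr}{^{\mathrm T}}

\begin{document}

\title{A Second Obstruction to Global Optimal Output Consensus by Output Feedback: Third-Order Agents Without Finite Escape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies global optimal output consensus of integrator chains with matched nonlinearities when only the outputs are measured. A finite escape that the output does not reveal is a known obstruction to global output feedback. We show that there is a second one. For every order $n\ge3$ we construct a smooth, exactly known, forward complete agent for which no finite-dimensional controller with bounded gains, distributed or centralized, keeps all trajectories bounded. This holds for locally Lipschitz controllers with any open set of initial states. It also holds for $C^2$ controllers with a prescribed initial state, if input disturbances of finite duration are admitted. The reason is that each bounded trajectory has an unbounded twin whose output and controller state differ from its own by $O(e^{-t^2})$. Order three is sharp. For second-order uncertain agents subject to such disturbances, with a strongly connected digraph, strongly convex costs with Lipschitz gradients, a neutrally stable exosystem and polynomial steady-state inputs, hidden finite escape is the only obstruction. Finally, the forward complete agent $\dddot y=\ddot y-\dot y^5+u$ is shown to admit no globally asymptotically stabilizing time-invariant $C^1$ output feedback, and another third-order example excludes even continuous ones.
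\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} the optimal output consensus (OOC) problem, a group of dynamical agents must bring their outputs to the minimizer of a sum of private cost functions. The problem grew out of continuous-time distributed optimization \cite{kia,zhu} and has been solved for several classes of nonlinear agents \cite{whj,tang}. Zhang, Liu and Ji \cite{zlj} treat second-order uncertain agents on weight-unbalanced digraphs. Their result is global and needs neither a global Lipschitz condition on the dynamics nor a bound on the uncertainty, but it uses the whole agent state. They name more general agents with output measurements as the next problem. The sequel \cite{zlwj} handles every order by output feedback, but only semi-globally: its gains depend on a given bound for the initial state and the uncertainty.

Whether the global result survives is a question about the separation principle. Teel and Praly \cite{tp} proved that global stabilizability and complete uniform observability give semi-global stabilizability by output feedback. Mazenc, Praly and Dayawansa \cite{mpd} showed that the global statement is false, because an unmeasured state may escape in finite time while the output stays bounded. A system without such solutions is called unboundedness observable \cite{mpd,as}. Global designs assume more than this, for instance growth conditions \cite{apa} or detectability of the state norm \cite{pa}. Other known obstructions come from a loss of observability \cite{bgss}. It is therefore natural to expect that, for a stabilizable and uniformly observable system, hidden finite escape is the only obstacle. We are not aware of a published proof or disproof.

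This paper shows that the expectation is correct for the second-order agents of \cite{zlj} and false from order three on. The contributions are as follows.

1) For each $n\ge3$ there is a smooth agent $y^{(n)}=f(y^{(n-2)},y^{(n-1)})+u$ which has no uncertainty, no zero dynamics and no finite escape, and for which no finite-dimensional controller with bounded gains achieves even global boundedness (Theorem~\ref{th:main}). The controller may be adaptive, time-varying and centralized. It is either locally Lipschitz with an open set of initial states, or $C^2$ with a prescribed initial state and exposed to input disturbances of finite duration. For any prescribed growth rate of the gains there is also an agent that defeats all such controllers with that rate.

2) Under the assumptions of \cite{zlj}, and with input disturbances of finite duration, the problem for second-order agents is solvable if and only if every agent is unboundedness observable (Theorem~\ref{th:two}). The controller that solves it belongs to the class excluded at order three.

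3) The obstruction occurs in elementary systems. The forward complete agent $\dddot y=\ddot y-\dot y^5+u$ cannot be globally asymptotically stabilized by time-invariant $C^1$ output feedback (Theorem~\ref{th:poly}). Another third-order system, which is forward complete, uniformly observable and globally stabilizable, excludes all continuous time-invariant output feedbacks (Theorem~\ref{th:cont}).

The idea behind 1) is to give the agent a regime in which its last two states grow while they oscillate ever faster. The oscillation almost cancels in the output, and its phase encodes a slow signal that imitates a successful closed-loop response. Equations whose solutions approximate arbitrary signals go back to Rubel \cite{rubel}, and Bournez and Pouly \cite{bp} encode the signal in an initial condition. Here the encoding has to work in a forward complete planar system whose input is chosen by the controller. We also use integration from infinity \cite{coppel} and a maximal rank argument in the manner of Krener \cite{krener}. The design in 2) combines a search through controllers \cite{mart}, a saturated high-gain observer \cite{ek}, an adaptive internal model \cite{sim,zlj} and switched leakage \cite{is}.

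Section~\ref{s:pre} collects preliminaries and Section~\ref{s:prob} states the problem. Section~\ref{s:main} contains the main results, Section~\ref{s:ex} the two explicit examples, and Section~\ref{s:con} the conclusion.

\textit{Notations}: $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and $L^\infty$ norms of a signal. $\col(\cdot)$ stacks its arguments, $S^1=\R/2\pi\mathbb Z$, and $\partial=d/dt$. The subscripts $\tau$ and $\theta$ denote partial derivatives, and a prime on a function of $\tau$ denotes its derivative. Smooth means $C^\infty$.

\section{Preliminaries}\label{s:pre}

\subsection{The Optimal Coordinator}
Consider a digraph on $N$ nodes with weights $a_{ij}\ge0$, where $a_{ij}>0$ if $i$ receives information from $j$. Node $i$ has a cost $c_i:\R\to\R$, and $s^\star$ minimizes $\sum_ic_i$. The coordinator of \cite{zlj}, based on \cite{zhu}, is
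\begin{equation}\label{coord}
\begin{aligned}
\dot r_i&=-\nabla c_i(r_i)/\xi_i^i-\alpha_1\textstyle\sum_ja_{ij}(r_i-r_j)-\alpha_2q_i,\\
\dot q_i&=\alpha_1\textstyle\sum_ja_{ij}(r_i-r_j),\qquad q_i(0)=0,\\
\dot\xi_i&=-\textstyle\sum_ja_{ij}(\xi_i-\xi_j).
\end{aligned}
\end{equation}
Here $\xi_i(0)$ is the $i$-th unit vector of $\R^N$, and $\xi_i^i$ is the $i$-th entry of $\xi_i$.

\begin{lemma}[{\cite[Theorem 1 and its proof]{zlj}}]\label{l:coord}
Let the digraph be strongly connected and each $c_i$ strongly convex with globally Lipschitz gradient. Then there are $\alpha_1,\alpha_2>0$ such that, for all $r_i(0)$, the solution of \eqref{coord} is bounded, and $r_i-s^\star$ and $\dot r_i$ decay exponentially.
\end{lemma}

\subsection{Finite Escape}
A control system is \emph{forward complete} if no solution with a bounded measurable input escapes in finite time. It is \emph{unboundedness observable} (UO) if no such solution escapes in finite time while its output stays bounded. Every forward complete system is UO.

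\subsection{A Converse Lyapunov Theorem}
\begin{lemma}[\cite{kurz}]\label{l:kurz}
Let $G$ be continuous, and let the origin of $\dot X=G(X)$ be asymptotically stable with respect to all solutions. Then near the origin there is a smooth positive definite $V$ with $\nabla V(X)\tr G(X)<0$ for $X\ne0$.
\end{lemma}

\section{Problem Formulation}\label{s:prob}

Agent $i$ has order $n_i\ge2$, state $x_i=\col(y_i,\dot y_i,\dots,y_i^{(n_i-1)})$ and dynamics
\begin{equation}\label{agent}
y_i^{(n_i)}=f_i(x_i,v,w)+b_i(w)\big(u_i+\delta_i(t)\big),\quad \dot v=S(\sigma)v .
\end{equation}
The functions $f_i$, $b_i>0$ and $S$ are smooth and known. The constants $w\in\mathbb W$ and $\sigma\in\mathbb S$ are unknown. The sets $\mathbb W$ and $\mathbb S$ are open or closed and may be unbounded. Each $\delta_i$ is a \emph{disturbance of finite duration}, that is, a bounded measurable function with compact support. The agents of \cite{zlj} have $n_i=2$ and $\delta_i=0$.

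Only $y=\col(y_1,\dots,y_N)$ is measured. To make the negative result as strong as possible, we admit every controller
\begin{equation}\label{ctrl}
\dot\upsilon=F(t,\upsilon,y),\qquad u=H(t,\upsilon,y),
\end{equation}
with $F$ and $H$ continuous and $\upsilon$ ranging over a Euclidean space of any dimension. It need not be distributed, and it may depend on the graph and the costs in any way.

\begin{definition}
Let $\ell:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. The controller \eqref{ctrl} is \emph{$\ell$-regular} if for each bounded set of $(\upsilon,y)$ there is $L$ such that $F(t,\cdot)$ and $H(t,\cdot)$ have Lipschitz constant at most $L\ell(t)$ on that set. It has \emph{bounded gains} if this holds with $\ell\equiv1$. It is $C^2$ if the derivatives of $F$ and $H$ in $(\upsilon,y)$ up to order two exist and are jointly continuous.
\end{definition}

\begin{remark}
Every locally Lipschitz time-invariant controller has bounded gains in this sense. This includes adaptive high-gain controllers, since $L$ may depend on the set. A coordinator such as \eqref{coord} does not depend on $y$, so it is absorbed into the time argument together with its initialization.
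\end{remark}

A closed-loop solution is called \emph{bounded} if it exists for all future times and all its states and inputs are bounded.

\begin{problem}\label{prob}
Find a controller \eqref{ctrl} and an initial state $\upsilon(0)$ such that, for all $x_i(0)$, $v(0)$, $w$, $\sigma$ and $\delta_i$, every closed-loop solution is bounded and satisfies $y_i(t)\to s^\star$ for all $i$.
\end{problem}

The following assumptions are those of \cite{zlj}. They are used only in Theorem~\ref{th:two}.

\begin{assumption}\label{a1}
The digraph is strongly connected, and each $c_i$ is strongly convex with globally Lipschitz gradient.
\end{assumption}
\begin{assumption}\label{a2}
For each $\sigma\in\mathbb S$, the eigenvalues of $S(\sigma)$ are semi-simple with zero real parts.
\end{assumption}
\begin{assumption}\label{a3}
For all $s$ and $w$, $f_i(\col(s,0,\dots,0),v,w)$ is a polynomial in $v$ whose degree is at most a known integer.
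\end{assumption}

\section{Main Results}\label{s:main}

We first construct the agent, then show that it can imitate every bounded closed-loop solution, and finally treat order two.

\subsection{Construction of the Agent}
Fix $\ell$ and put
\[
\Lambda(\tau)=\int_0^\tau\ell,\qquad \epsilon(\tau)=e^{-\tau\Lambda(\tau)}\le e^{-\tau^2}.
\]
The construction has three steps.

\textbf{Step 1.} We build a one-parameter family of slow signals. Take a locally finite smooth partition of unity $\{\psi_j\}_{j\ge1}$ on $[1,\infty)$ such that the support of $\psi_j$ is nonempty, compact and of diameter at most $\epsilon_j:=\min_{\operatorname{supp}\psi_j}\epsilon$. Choose $\tau_j\in\operatorname{supp}\psi_j$ and integers $N_1=1$, $N_{j+1}\ge2\pi N_j\tau_j/\epsilon_j$. Define
\[
D(\tau,\theta)=\sum_j\psi_j(\tau)\,\tau_j\cos(N_j\theta),\quad \tau\ge1,\ \theta\in S^1 .
\]

\begin{lemma}\label{l:drift}
If $g:[1,\infty)\to[-M,M]$ is $M$-Lipschitz, then there is $\theta^0$ such that
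\[
|D(\tau,\theta^0)-g(\tau)|\le(M+1)\epsilon(\tau)\quad\text{for all }\tau\ge M+1 .
\]
\end{lemma}
\begin{proof}
Let $g_j=g(\tau_j)$ if $\tau_j\ge M$, and $g_j=0$ otherwise. Any closed interval of length $2\pi/N_j$ contains a point where $\tau_j\cos(N_j\theta)=g_j$. On a closed subinterval of length $2\pi/N_{j+1}$ containing that point, $|\tau_j\cos(N_j\theta)-g_j|\le\epsilon_j$. Nested intervals give a $\theta^0$ for which this inequality holds for all $j$. If $\tau\ge M+1$ and $\psi_j(\tau)\ne0$, then $\tau_j\ge M$, $|g_j-g(\tau)|\le M\epsilon_j$ and $\epsilon_j\le\epsilon(\tau)$. Summing against $\psi_j(\tau)$ proves the claim.
\end{proof}

\textbf{Step 2.} We add a large and fast oscillation. Let $B\ge1/\epsilon$ be a nondecreasing function such that $B(\tau)$ bounds $D$ and its partial derivatives of orders one and two on $[1,\tau+1]\times S^1$. Choose a smooth $g_0$ with $0<g_0(\tau)\le e^{-\tau}/B(\tau)$, and define $h$ by $1/h(\tau)=\int_\tau^\infty g_0$. Then
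\begin{equation}\label{h}
h\ge B\ge1/\epsilon,\qquad 0<h'\le h^2 .
\end{equation}
Put $\rho(\tau)=\exp\int_1^\tau h^3$, $\omega=\rho h$, $\phi=\theta+\int_1^\tau\omega$, and
\begin{gather*}
P(\tau,\theta)=\rho(\tau)\cos\phi+D(\tau,\theta),\\
\Gamma=\col(P,P_\tau),\qquad J=P_\tau P_{\tau\theta}-P_\theta P_{\tau\tau}.
\end{gather*}
Thus $J$ is the Jacobian determinant of $\Gamma$.

\begin{lemma}\label{l:chart}
There are $\tau_*$ and $R_*$ such that, for $\tau\ge\tau_*$,
\begin{equation}\label{J}
J<0,\qquad \rho|P_\theta|+|P_\tau|\le\frac{|J|}{h^2},\qquad \|\Gamma\|\ge\frac\rho4 .
\end{equation}
Each $z\in\R^2$ with $\|z\|>R_*$ has exactly one preimage $\Gamma^{-1}(z)$ in $[\tau_*,\infty)\times S^1$, and this preimage is smooth in $z$.
\end{lemma}
\begin{proof}
By \eqref{h}, $(\log(\rho/h^3))'\ge h^3-3h\to\infty$. Hence $\rho\ge h^3$ for large $\tau$. Also
\[
\rho'=\rho h^3,\quad \rho''=\rho(h^6+3h^2h'),\quad \omega'=\rho(h^4+h')>0 .
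\]
For $P^0=\rho\cos\phi$ we have $P^0_\theta=-\rho\sin\phi$ and
\begin{align*}
P^0_\tau&=\rho'\cos\phi-\rho\omega\sin\phi=O(\rho^2h),\\
P^0_{\tau\theta}&=-\rho'\sin\phi-\rho\omega\cos\phi=O(\rho^2h),\\
P^0_{\tau\tau}&=(\rho''-\rho\omega^2)\cos\phi-(2\rho'\omega+\rho\omega')\sin\phi=O(\rho^3h^2).
\end{align*}
The corresponding determinant is
\begin{align*}
J^0&=-\rho\rho'\omega-\rho^2\omega'\sin^2\phi+(\rho\rho''-\rho'^2)\sin\phi\cos\phi\\
&\le-\rho^3h^4+3\rho^2h^4 .
\end{align*}
The derivatives of $D$ are at most $h$, so $J-J^0=O(\rho^3h^3)$. Therefore $J\le-\rho^3h^4/2$ for large $\tau$. Since $\rho|P_\theta|+|P_\tau|=O(\rho^2h)$, the first two claims in \eqref{J} follow.

For large $\tau$, the curve $\theta\mapsto\col(P^0,P^0_\tau)$ is an ellipse that winds once, clockwise, around the origin. Its distance from the origin is at least $\rho/2$: use the first coordinate if $|\cos\phi|\ge1/2$, and the second otherwise. The perturbation $\col(D,D_\tau)$ has norm at most $2h\le\rho/4$. This gives the third claim. It also shows that, for any fixed $z$, the curve $\Gamma(\tau,\cdot)$ has winding number $-1$ around $z$ when $\tau$ is large.

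Let $R_*=\max_\theta\|\Gamma(\tau_*,\theta)\|$ and $\|z\|>R_*$. The curve $\Gamma(\tau_*,\cdot)$ has winding number $0$ around $z$. So the degree of $\Gamma$ at $z$ on $[\tau_*,\tau]\times S^1$ is $-1$ for all large $\tau$. Since $J<0$, there is exactly one preimage. It is smooth by the inverse function theorem.
\end{proof}

\textbf{Step 3.} We define the agent. Let $f:\R^2\to\R$ be a smooth function that vanishes for $\|z\|\le R_*+1$ and equals $P_{\tau\tau}(\Gamma^{-1}(z))$ for $\|z\|\ge R_*+2$. For $n\ge3$ consider
\begin{equation}\label{bad}
y^{(n)}=f\big(y^{(n-2)},y^{(n-1)}\big)+u .
\end{equation}
Write $x=\col(\bar x,z)$, where $\bar x=\col(x_1,\dots,x_{n-2})$ and $z=\col(p,a)=\col(x_{n-1},x_n)$. Then $\dot p=a$ and $\dot a=f(z)+u$. For $\|z\|>R_*+2$, the coordinates $(\tau,\theta)=\Gamma^{-1}(z)$ satisfy
\[
\dot\tau=1-P_\theta u/J,\qquad \dot\theta=P_\tau u/J,
\]
as one checks by differentiating $p=P$ and $a=P_\tau$. By \eqref{J},
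\begin{equation}\label{clock}
\rho\,|\dot\tau-1|+|\dot\theta|\le|u|/h(\tau)^2 .
\end{equation}
In particular $\dot\tau\le1+|u|$, so $z$ is bounded on finite intervals when $u$ is. The remaining states are integrals of $p$. Hence \eqref{bad} is forward complete. It is also linear near the origin and globally feedback linearizable, and its state consists of the derivatives of its output.

\subsection{Impossibility From Order Three On}
Close the loop of \eqref{bad} with an $\ell$-regular controller \eqref{ctrl} whose input and output are scalar.

\begin{lemma}\label{l:twin}
Let $(x^0,\upsilon^0)$ be a bounded solution on $[t_0,\infty)$, $t_0\ge0$. For all sufficiently large $m$, the following holds with $\beta(t)=\epsilon(m+t)$. For every $T>t_0$ there is a solution $(x,\upsilon)$ on $[t_0,T]$ with $\upsilon(T)=\upsilon^0(T)$ and
\begin{equation}\label{twin}
\begin{gathered}
\Delta(t):=\|\upsilon-\upsilon^0\|+\|\bar x-\bar x^0\|\le4\beta(t),\\
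|\tau(t)-m-1-t|\le1 .
\end{gathered}
\end{equation}
Along a sequence $T\to\infty$ these solutions converge locally uniformly to a solution on $[t_0,\infty)$ that satisfies \eqref{twin} and $\|z(t)\|\to\infty$.
\end{lemma}
\begin{proof}
We have $-\dot\beta\ge m\ell(t)\beta$ and $\ell(t)\le\Lambda(m+t)$. Therefore
\begin{equation}\label{beta}
\int_t^\infty\beta\le\int_t^\infty\ell\beta\le\frac{\beta(t)}m,\qquad \ell(t)\beta(t)\le\frac1m .
\end{equation}
Let $M$ bound $\|x^0\|$ and $|u^0|+1$. Let $L\ell(t)$ be a Lipschitz constant of $F$ and $H$ on the unit neighborhood of the range of $(\upsilon^0,y^0)$. Below, $m$ is large in terms of $M$, $L$, $n$ and the agent only.

The signal $p^0$ is bounded by $M$ and is $M$-Lipschitz. Lemma~\ref{l:drift}, applied to $g(\tau)=p^0(\max\{\tau-m-1,t_0\})$, gives $\theta^0$ with
\begin{equation}\label{code}
|D(m+1+t,\theta^0)-p^0(t)|\le(M+1)\beta(t),\quad t\ge t_0 .
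\end{equation}
Solve the closed loop backward in time from
\[
\upsilon(T)=\upsilon^0(T),\quad \bar x(T)=\bar x^0(T),\quad z(T)=\Gamma(m+1+T,\theta^0).
\]
The inequalities \eqref{twin} are strict at $T$. Suppose they hold on $[t_1,T]$. We show that they are strict on that interval.

First, $|u-u^0|\le4L\ell\beta\le1$, so $|u|\le M$. Since $\tau(t)\ge m+t$, the state $z$ lies in the region where \eqref{clock} holds, and $1/h(\tau(t))\le\beta(t)$. Thus $\tau$ is increasing. Integrating \eqref{clock} and using \eqref{beta},
\begin{equation}\label{phase}
|\tau(t)-m-1-t|+|\theta(t)-\theta^0|\le\frac{M\beta(t)}{m\,h(\tau(t))}<1 .
\end{equation}
The first derivatives of $D$ are at most $h(\tau(t))$ on $[1,\tau(t)+1]\times S^1$. So \eqref{code} and \eqref{phase} give
\begin{equation}\label{slow}
|D(\tau(t),\theta(t))-p^0(t)|\le(M+2)\beta(t).
\end{equation}

Next, $\dot\phi=\dot\theta+\rho h\dot\tau$ gives
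\[
\rho\cos\phi=\frac d{dt}\frac{\sin\phi}h-\sin\phi\,\frac d{dt}\frac1h-\Big(\rho(\dot\tau-1)+\frac{\dot\theta}h\Big)\cos\phi .
\]
Since $1/h$ decreases along the solution, the integrals over $[t,T]$ of the first two terms total at most $2/h(\tau(t))$ in absolute value. Using \eqref{clock} for the third term,
\begin{equation}\label{fast}
\Big|\int_t^T\rho\cos\phi\Big|\le2\beta(t)+\frac{M\beta(t)}m .
\end{equation}
Now $\dot x_{n-2}-\dot x^0_{n-2}=\rho\cos\phi+D-p^0$. By \eqref{beta}, \eqref{slow} and \eqref{fast},
\[
|x_{n-2}-x^0_{n-2}|\le2\beta+(2M+2)\beta/m .
\]
Integrating from $T$ also gives $|x_j-x_j^0|\le4\beta/m$ for $j<n-2$, and $\|\upsilon-\upsilon^0\|\le4L\beta/m$. Hence
\[
\Delta\le2\beta+(2M+2+4n+4L)\beta/m\le3\beta .
\]

Thus \eqref{twin} stays strict. It confines the state to a compact set, so the solution extends to $[t_0,T]$. The bounds do not depend on $T$, and the Arzel\`a--Ascoli theorem gives the limit solution. For this solution $\tau\to\infty$, and so $\|z\|\ge\rho(\tau)/4\to\infty$.
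\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\ell$ and $n\ge3$ be given, and let one of the agents be the smooth forward complete agent \eqref{bad}, with total input $u_i+\delta_i$. For any graph, any costs, any other agents \eqref{agent} and any $\ell$-regular controller \eqref{ctrl}, the following statements hold.
\begin{itemize}
\item[i)] Let all $\delta_i=0$. For each bounded solution and each large $m$, there is an unbounded solution whose outputs and controller state differ from those of the first by at most $4e^{-(m+t)^2}$ for all $t\ge0$. Consequently, every nonempty open set of controller initial states contains one from which some solution is not bounded.
\item[ii)] Let the controller be $C^2$. For every prescribed $\upsilon(0)$, there are initial states of the agents and a disturbance of finite duration for which the solution is not bounded.
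\end{itemize}
In particular, Problem~\ref{prob} has no $\ell$-regular $C^2$ solution.
\end{theorem}
\begin{proof}
Fix $w$, $\sigma$ and a bounded $v$, and let the other agents have $\delta_j=0$. These agents and the controller together form one $\ell$-regular controller for \eqref{bad}, which is $C^2$ if \eqref{ctrl} is. The first claim of i) is Lemma~\ref{l:twin} with $t_0=0$.

For the second claim, take $v=0$ and any solution whose controller state starts in the open set. If it is bounded, then for large $m$ the controller state of its unbounded twin starts in the same set.

Statement ii) is proved in Appendix~\ref{app:init}.
\end{proof}

\begin{remark}
The agent depends on $\ell$ but not on the controller. If the bounded solution reaches optimal consensus, then so do the outputs of its twin, and the controller sees almost the same data while the agent state diverges. The proof of i) is unchanged if the controller also measures $\dot y,\dots,y^{(n-3)}$. The theorem makes no claim about non-Lipschitz controllers, or about gains that grow faster than the $\ell$ for which the agent was built.
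\end{remark}

\subsection{Solvability at Order Two}
Let $\mathbb K_1\subset\mathbb K_2\subset\cdots$ be compact sets with union $\mathbb W\times\mathbb S$. The agent index is dropped below. We say that an agent has \emph{property} (B) if for each integer $R$ there is $\chi(R)$ such that $\|x\|\le\chi(R)$ on $[0,T]$ whenever $(w,\sigma)\in\mathbb K_R$, $\|x(0)\|\le R$, and $\|v\|,|u+\delta|,|y|\le R$ on $[0,T]$. The bound must not depend on $T$.

The agent \eqref{bad} is UO but lacks this property. At order two that is impossible, because a large velocity cannot change sign without first becoming small.

\begin{lemma}\label{l:B}
A second-order UO agent has property (B).
\end{lemma}
\begin{proof}
Suppose $|\dot y(t_1)|>R+1$, and let $t_0<t_1$ be the last earlier time at which $|\dot y|=R+1$. On $[t_0,t_1]$ the output is monotone with speed at least $R+1$, so $t_1-t_0<2$.

Hence, if (B) fails for $R$, there are solutions $x^j$ on $[0,T_j]$ with $T_j<2$, data in a fixed compact set, total inputs and outputs bounded by $R$, and $\|x^j(T_j)\|\to\infty$. Extend the inputs by zero. Pass to a subsequence along which $T_j\to T$, the data converge, and the inputs converge weakly-$*$.

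Let $x$ be the solution for the limit data and input, with maximal interval $[0,T')$. The input enters additively, so its integrals converge uniformly, and Gronwall's inequality gives $x^j\to x$ uniformly on compact subsets of $[0,T')$. This forces $T'\le T$. Then $x$ escapes in finite time with $|y|\le R$, contrary to UO.
\end{proof}

The argument is that of the bounded reachability results in \cite{as}. The point is that at order two only short intervals matter.

To design the controller, let $x^\star=\col(s^\star,0,\dots,0)$ and $u^\star(t)=-f(x^\star,v(t),w)/b$. By Assumptions~\ref{a2} and \ref{a3}, $u^\star$ is a trigonometric polynomial with a known bound on its number of frequencies. So there are a known $d\ge2$ and an unknown $\Psi\in\R^d$ such that $\partial^d-\sum_{j<d}\Psi_j\partial^j$ annihilates $u^\star$. Let $\eta_0^\star$ be the solution of $(\partial+1)^{d+1}\eta_0^\star=u^\star$ that is bounded on $\R$, and put $\eta^\star=\col(\eta_0^\star,\dots,\partial^d\eta_0^\star)$.

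Let $r$ be the agent's signal from \eqref{coord}. We say that the data have \emph{size at most $R$} if $(w,\sigma)\in\mathbb K_R$, $1/R\le b\le R$, and $R$ bounds
\begin{itemize}
\item $|s^\star|$ and $\|\Psi\|$;
\item the $L^\infty$ norms of $v$, $\delta$, $\eta^\star$, $r$ and $\dot r$;
\item the $L^2$ norms of $\delta$, $r-s^\star$ and $\dot r$.
\end{itemize}
By Lemma~\ref{l:coord}, the size is always finite.

We regard the local controller state $\zeta\in\R^{n+2d+1}$ as a measured part of the plant, and put
\[
X=\col(x,\zeta),\quad U=\col(u,\dot\zeta),\quad Y=\col(y,\zeta,r).
\]

\begin{lemma}\label{l:semi}
For each integer $R\ge1$ there are a smooth map $\kappa_R$ and a number $\mathcal B(R)\ge1$ with the following property. If the data have size at most $R$ and $\|X(t_0)\|\le R$, then the solution under $U=\kappa_R(Y)$ exists on $[t_0,\infty)$ and satisfies
\[
\|Y\|\le\mathcal B(R),\qquad \int_{t_0}^\infty(y-r)^2\le\mathcal B(R).
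\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:semi}.
\end{proof}

\begin{theorem}\label{th:two}
Let Assumptions~\ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[i)] If all agents have property (B), then Problem~\ref{prob} is solvable, whatever their orders.
\item[ii)] If all agents have order two, then Problem~\ref{prob} is solvable if and only if every agent is UO.
\end{itemize}
In both solvable cases it suffices to use the coordinator \eqref{coord} and, for each agent, a smooth time-invariant controller driven by $(y_i,r_i)$ whose initial state is arbitrary.
\end{theorem}
\begin{proof}
\textbf{Step 1: the controller.} By (B) and smoothness, there are nondecreasing integer-valued functions $\chi(R)\ge R$ and $\gamma(R)\ge1$ such that, for data of size at most $R$,
\begin{align}
\|X(0)\|,\|U\|_\infty,\|Y\|_\infty\le R&\ \Rightarrow\ \|X\|_\infty\le\chi(R),\label{P1}\\
\|X\|,\|U\|\le R&\ \Rightarrow\ \|\dot X\|,\|\dot Y\|\le\gamma(R).\label{P2}
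\end{align}
The norms in \eqref{P1} are taken on any interval $[0,T]$. For $m=1,2,\dots$ define recursively the integers
\begin{gather*}
L_m=\max\{m,\ \mathcal B_j,\ \bar U_j: j<m\},\\
R_m=\chi(L_m+2)+1,\qquad \mathcal B_m=\lceil\mathcal B(R_m)\rceil .
\end{gather*}
Here $\bar\kappa_m$ is a smooth compactly supported map equal to $\kappa_{R_m}$ for $\|Y\|\le\mathcal B_m$, and $\bar U_m$ is an integer bound for $\|\bar\kappa_m\|$. Put $\gamma_m=\gamma(R_m+\bar U_m)$.

Choose smooth functions as follows.
\begin{itemize}
\item $\varphi:\R\to[0,1]$ is supported in $[0,4]$ and equals $1$ on $[1,3]$.
\item $\varsigma:\R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
\item $g_1>0$ and $g_2\ge0$ satisfy $g_2\ge2\gamma_m$ on $[4m,4m+1]$, and $g_2=0$, $g_1\le1/(2\mathcal B_m)$ on $[4m+2,4m+3]$.
\end{itemize}
With one more state $k$, the controller is
\begin{equation}\label{glob}
\begin{aligned}
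U&=\textstyle\sum_m\varphi(k-4m)\,\bar\kappa_m(Y),\\
\dot k&=g_1(k)(y-r)^2+g_2(k)\\
&\quad+\textstyle\sum_m(5m+1)\gamma_m\,\varsigma(4m+1-k)\,\varsigma(\|Y\|-L_m).
\end{aligned}
\end{equation}
Both sums are locally finite, so \eqref{glob} is smooth. The state $k$ is nondecreasing.

\textbf{Step 2: convergence.} Fix a solution, and an $m$ that bounds the size of the data, $\|X(0)\|$, $\|Y(0)\|$ and $|k(0)|$.

While $k\le4m$, we have $\|U\|\le L_m$. We claim that $\|Y\|<L_m+2$ during this time. Otherwise, up to the first time of equality, \eqref{P1} and \eqref{P2} give $\|\dot Y\|\le\gamma_m$. So $\|Y\|\ge L_m+1$ for a time at least $1/\gamma_m$. The $m$-th term of the last sum in \eqref{glob} then raises $k$ by at least $5m+1$, which is impossible. Hence $\|X\|\le R_m-1$ while $k\le4m$.

If $k$ reaches $4m$, it crosses $[4m,4m+1]$ within time $1/(2\gamma_m)$. By \eqref{P2}, $\|X\|\le R_m$ throughout the crossing. From then on, and while $k\le4m+3$, the solution coincides with that of Lemma~\ref{l:semi} for $R_m$. In particular $\|Y\|\le\mathcal B_m$, so the last sum in \eqref{glob} vanishes. Inside $[4m+2,4m+3]$, $k$ can therefore increase by at most $1/2$, and it never reaches $4m+3$.

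In every case $k$, $U$ and $Y$ are bounded on the maximal interval. By \eqref{P1}, so is $X$, and the solution exists for all time. Since $\dot k\ge g_1(k)(y-r)^2$, we have $y-r\in L^2$. Its derivative is bounded, so $y-r\to0$ by Barbalat's lemma. Lemma~\ref{l:coord} gives $y\to s^\star$. This proves i) and, with Lemma~\ref{l:B}, sufficiency in ii).

\textbf{Step 3: necessity.} Suppose agent $i$ has a solution that escapes at time $T$ with a bounded total input $\bar u$ and a bounded output. Take any controller \eqref{ctrl} and any $\upsilon(0)$. Start agent $i$ and the exosystem from their states at time $T-T_1$, and fix the initial states of the other agents.

Drive the rest of the closed loop by the output of the escaping solution. That output is bounded independently of $T_1$. So, for small $T_1$, the rest of the loop stays in a compact set on $[0,T_1]$, and $u_i$ is bounded there. The disturbance $\delta_i(t)=\bar u(T-T_1+t)-u_i(t)$ on $[0,T_1)$, extended by zero, now reproduces the escape.
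\end{proof}

\begin{remark}
A second-order agent is UO if it satisfies the one-sided Nagumo condition
\[
\operatorname{sgn}(\dot y)f\le\gamma_0(y,v,w)\,g(|\dot y|),\qquad \int^\infty\frac{s\,ds}{g(s)}=\infty,
\]
with $\gamma_0$ and $g\ge1$ continuous. Indeed, for bounded input and output, the derivative of $\int_0^{|\dot y|}s\,ds/g(s)$ is at most a constant times $|\dot y|$, and $y$ is monotone while $\dot y\ne0$. This covers both examples of \cite{zlj}, with positive masses and damping constants, so they need no velocity measurement.
\end{remark}

\section{Illustrative Examples}\label{s:ex}

The nonlinearity in \eqref{bad} grows very fast. This section shows that, for asymptotic stabilization, a simple oscillator already produces the obstruction. The examples are analytical and concern one agent whose optimum is known. Throughout, the controller \eqref{ctrl} is time-invariant and $z=\col(p,a)$.

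\begin{lemma}\label{l:osc}
The system $\dot p=a$, $\dot a=a-p^5+u$ is forward complete. For each $\varepsilon>0$ there is $z(0)$ such that, for every input with $|u|\le1$, we have $\|z(t)\|\ge2$, $\|z(t)\|\to\infty$, and
\[
\Big|\int_t^Tp\Big|\le\varepsilon e^{-t/6}\quad\text{for all }0\le t\le T .
\]
\end{lemma}
\begin{proof}
Let $\varrho=(a^2/2+p^6/6)^{1/6}$. Then $\frac d{dt}\varrho^6=a^2+au\le3\varrho^6+u^2/2$, which gives forward completeness.

For $W=\varrho^6-pa/4$, direct computation gives
\[
\dot W=\tfrac32W+\tfrac18pa+(a-p/4)u .
\]
For large $\varrho$ we have $W=\varrho^6+O(\varrho^4)$ and $\dot W=\frac32W+O(\varrho^4)\ge W$. So, if $W(0)$ is large, $\varrho(t)\ge\frac12W(0)^{1/6}e^{t/6}$.

The curve $\varrho=1$ is a periodic orbit of the vector field $Z=a\,\partial/\partial p-p^5\,\partial/\partial a$. By the symmetry $z\mapsto-z$, the mean of $p$ on it is zero. Hence $ZG=p$ has a smooth solution $G$ on this curve. Extend $G$ by $G(\lambda p,\lambda^3a)=\lambda^{-1}G(p,a)$ for $\lambda>0$. By homogeneity, $ZG=p$ on $\R^2\setminus\{0\}$, $G=O(\varrho^{-1})$ and $\partial G/\partial a=O(\varrho^{-4})$. Along solutions,
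\[
\dot G=p+(a+u)\,\partial G/\partial a=p+O(\varrho^{-1}).
\]
Integration gives $|\int_t^Tp|\le CW(0)^{-1/6}e^{-t/6}$, with $C$ independent of $z(0)$ and $u$. Take $W(0)$ large.
\end{proof}

\subsection{Example 1}
Consider the polynomial agent
\begin{equation}\label{poly}
\dddot y=\ddot y-\dot y^5+u .
\end{equation}
It is globally feedback linearizable, and it is forward complete by Lemma~\ref{l:osc} with $p=\dot y$ and $a=\ddot y$.

\begin{theorem}\label{th:poly}
Let $F$ and $H$ be continuous, and suppose that the closed loop of \eqref{poly} has an equilibrium at which $F$ is differentiable. Then it has an unbounded solution. Hence no time-invariant $C^1$ dynamic output feedback globally asymptotically stabilizes \eqref{poly}.
\end{theorem}
\begin{proof}
Translate the equilibrium to the origin. Then $H(0,0)=0$ and $F(\upsilon,y)=A\upsilon+B_0y+o(\|\upsilon\|+|y|)$. Choose $\gamma\in(0,1/6)$ such that no eigenvalue of $A$ has real part $-\gamma$. Let $\Pi$ be the spectral projection for the eigenvalues with real part less than $-\gamma$, and set
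\[
\mathcal Tg(t)=\int_0^te^{A(t-s)}\Pi g\,ds-\int_t^\infty e^{A(t-s)}(I-\Pi)g\,ds .
\]
If $\|g\|\le e^{-\gamma t}$, then $\mathcal Tg$ solves $\dot\upsilon=A\upsilon+g$, and $\|\mathcal Tg\|\le C_0e^{-\gamma t}$ for a constant $C_0$.

Choose $\varepsilon_1$ such that, for $\|\upsilon\|,|y|\le\varepsilon_1$,
\[
|H|\le1,\qquad \|F-A\upsilon-B_0y\|\le(\|\upsilon\|+|y|)/(4C_0).
\]
Choose $\varepsilon\le\varepsilon_1$ with $C_0\|B_0\|\varepsilon\le\varepsilon_1/2$, and take $z(0)$ from Lemma~\ref{l:osc}. Let $\mathcal K$ be the closed convex set of continuous pairs $(\upsilon,y)$ on $[0,\infty)$ with $\|\upsilon\|\le\varepsilon_1e^{-\gamma t}$ and $|y|\le\varepsilon e^{-\gamma t}$. Map such a pair to
\[
\Big(\mathcal T\big[F(\upsilon,y)-A\upsilon\big],\ -\int_t^\infty p\Big),
\]
where $p$ is the response of the oscillator to $u=H(\upsilon,y)$.

By the choices made, this maps $\mathcal K$ into itself. The map is continuous for locally uniform convergence, because the tails of the integrals are uniformly small. Its image is equicontinuous on compact intervals. The Schauder--Tychonoff theorem gives a fixed point. This is a closed-loop solution with $\dot y=p$ and $\|z\|\to\infty$.
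\end{proof}

\subsection{Example 2}
The counterexamples of \cite{mpd} rest on finite escape, which no continuous controller can prevent. The next example also defeats all continuous controllers, but has no finite escape. Consider
\begin{equation}\label{ex2}
\dot y=p+u,\quad \dot p=a,\quad \dot a=a-p^5-\psi(y,z)(p+2a).
\end{equation}
Here $\psi$ is smooth with values in $[0,1]$. It equals $1$ if $|y|\ge2$ or $\|z\|\le1$, and it equals $0$ if $|y|\le1$ and $\|z\|\ge2$.

\begin{theorem}\label{th:cont}
The system \eqref{ex2} is forward complete and globally asymptotically stabilizable by smooth state feedback. It is completely uniformly observable, with $p=\dot y-u$ and $a=\ddot y-\dot u$. However, no continuous time-invariant dynamic output feedback makes the origin locally asymptotically stable and keeps all solutions bounded.
\end{theorem}
\begin{proof}
We have $\frac d{dt}\varrho^6\le a^2+|pa|\le C(1+\varrho^6)$, so the system is forward complete.

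Let $\varphi_0(z)$ be smooth, with $\varphi_0(0)=0$ and $\varphi_0=3$ for $\|z\|\ge1$. A smooth state feedback makes $e=y-\varphi_0(z)$ satisfy $\dot e=-e$. Once $|e|\le1$, we have $\psi=1$ and $\ddot p+\dot p+p+p^5=0$. Hence this feedback is globally asymptotically stabilizing.

Now let a continuous output feedback make the origin locally asymptotically stable. The set $z=0$ is invariant, so the origin of
\begin{equation}\label{red}
\dot{\bar y}=H(\upsilon,\bar y+\nu),\qquad \dot\upsilon=F(\upsilon,\bar y+\nu)
\end{equation}
is asymptotically stable for $\nu=0$. By Lemma~\ref{l:kurz}, it has a compact neighborhood within $|\bar y|\le1/2$ on whose boundary a Lyapunov function strictly decreases. By continuity, this neighborhood remains forward invariant whenever $|\nu(t)|\le\varepsilon$, for some $\varepsilon\le1/2$.

Take $z(t)$ from Lemma~\ref{l:osc} with zero input, and let $\nu(t)=-\int_t^\infty p$. Let $(\bar y,\upsilon)$ solve \eqref{red} from the origin, and put $y=\bar y+\nu$. Then $|y|\le1$ and $\|z\|\ge2$, so $\psi=0$. Thus $(y,z,\upsilon)$ is an unbounded closed-loop solution.
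\end{proof}

\section{Conclusion}\label{s:con}
Under the stated assumptions, hidden finite escape is the only obstruction to global OOC of second-order agents by output feedback. From order three on there is another. An agent can diverge over infinite time behind an oscillation that its output barely shows, and the bounded-gain controllers of Theorem~\ref{th:main} cannot prevent this. Property (B) excludes such behavior and restores solvability at every order. We have not shown that (B) is necessary, and an exact condition for orders three and higher remains open.

\appendices

\section{Proof of Theorem~\ref{th:main}, Part ii)}\label{app:init}
As before, absorb the other agents into the controller, and fix its initial state. Suppose that all solutions are bounded, for all $x(0)$ and all disturbances of finite duration. We show that a disturbance can place the closed loop on an unbounded twin.

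\textbf{Step 1: a manifold of reachable controller states.} For $y\in L^\infty[0,T]$, let $E_T(y)=\upsilon(T)$ be the state of the controller driven by $y$. The map $E_T$ is $C^2$ on the open set where it is defined. Its differential has the form $\eta\mapsto\int_0^Tk_y\eta$, and its rank is that of the Gramian $\int_0^Tk_yk_y\tr$.

Let $d$ be the largest rank over all $T$ and $y$. The Gramian is continuous under bounded almost everywhere convergence of $y$. So the rank $d$ is attained for some $T_0$ at a smooth signal $\bar y$. Put $\bar\mu=E_{T_0}(\bar y)$.

The rank is constant near $\bar y$. By the rank theorem, $E_{T_0}$ is a submersion from a neighborhood of $\bar y$ onto an embedded $d$-dimensional manifold $\mathcal M$. Choose smooth $\eta_1,\dots,\eta_d$, compactly supported in $(0,T_0)$, whose images under the differential span $T_{\bar\mu}\mathcal M$. By the implicit function theorem, there is $\varepsilon_0>0$ with the following properties.
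\begin{itemize}
\item[(a)] $\mathcal M_0=\{\mu\in\mathcal M:\|\mu-\bar\mu\|\le\varepsilon_0\}$ is closed.
\item[(b)] If $\mu\in\mathcal M_0$ and $\|e\|_\infty\le\varepsilon_0$, then $\mu=E_{T_0}(\bar y+e+\eta)$ for some $\eta$ in the span of the $\eta_j$.
\end{itemize}

For $T>T_0$ and a signal $y$ on $[T_0,T]$, let $\Phi(\mu,y)$ be the controller state at time $T$ when $\upsilon(T_0)=\mu$. The derivative $D_\mu\Phi$ is invertible. Let $\mu\in\mathcal M$, and concatenate $y$ with a signal near $\bar y$ that leads to $\mu$. At the concatenated signal, the range of the differential of $E_T$ contains the $d$-dimensional space $D_\mu\Phi\,(T_\mu\mathcal M)$. By maximality of $d$, the two are equal. Therefore
\begin{equation}\label{tang}
\operatorname{range}\big((D_\mu\Phi)^{-1}D_y\Phi\big)\subseteq T_\mu\mathcal M,\qquad\mu\in\mathcal M .
\end{equation}

\textbf{Step 2: the twin starts on the manifold.} Suppose that $y$ is smooth on $[0,T_0]$ and that $E_{T_0}(y)$ is defined. Then $y$ is the closed-loop output for a suitable $x(0)$ and the disturbance $\delta=y^{(n)}-f-H$.

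Produce $\bar y$ in this way, and put $\delta=0$ after $T_0$. By our supposition, the resulting solution $(x^0,\upsilon^0)$ is bounded. Apply Lemma~\ref{l:twin} with $t_0=T_0$ and $m$ so large that also $m>5L$ and $5\beta\le\min\{1,\varepsilon_0\}$. Let $(x,\upsilon)$ be the solution it gives on $[T_0,T]$.

For $\lambda\in[0,1]$, drive the controller by $y^\lambda=y^0+\lambda(y-y^0)$, and solve backward from $\upsilon^\lambda(T)=\upsilon^0(T)$. As long as $\|\upsilon^\lambda-\upsilon^0\|\le\beta$, \eqref{beta} improves this bound to $5L\beta/m<\beta$. So the bound holds on all of $[T_0,T]$.

The curve $\mu(\lambda)=\upsilon^\lambda(T_0)$ thus starts at $\bar\mu$ and stays within distance $\varepsilon_0/5$ of it. Differentiating $\Phi(\mu(\lambda),y^\lambda)=\upsilon^0(T)$ gives
\[
\frac{d\mu}{d\lambda}=-(D_\mu\Phi)^{-1}D_y\Phi\,[y-y^0].
\]
The right-hand side is $C^1$ in $\mu$, and it is tangent to $\mathcal M$ by \eqref{tang}. Uniqueness of solutions and (a) give $\upsilon(T_0)=\mu(1)\in\mathcal M_0$. By (a) again, the unbounded limit solution of Lemma~\ref{l:twin} also has $\upsilon(T_0)\in\mathcal M_0$.

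\textbf{Step 3: reaching the twin.} This limit solution satisfies $|x_1(T_0)-\bar y(T_0)|\le4\varepsilon_0/5$. The derivatives of a function at a point can be changed at will by a smooth perturbation of arbitrarily small sup norm. So there is a smooth $e$ with $\|e\|_\infty\le\varepsilon_0$ such that the derivatives of $\bar y+e$ of orders $0,\dots,n-1$ at $T_0$ form $x(T_0)$.

Adding the $\eta$ given by (b) does not change these derivatives, and it brings the controller to $\upsilon(T_0)$. As in Step 2, the signal $\bar y+e+\eta$ is produced by a disturbance supported in $[0,T_0]$. After $T_0$ the closed loop follows the unbounded solution, a contradiction.\qed

\section{Proof of Lemma~\ref{l:semi}}\label{app:semi}
Let $\zeta=\col(\hat x,\eta,\hat\Psi)$, with $\hat x\in\R^n$, $\eta=\col(\eta_0,\dots,\eta_d)$ and $\hat\Psi\in\R^d$. For a vector indexed by $0,\dots,d$, the superscript $-$ deletes the last entry and the superscript $+$ deletes the first. Define the vectors $\pi$ and $\mathbf c$ by $\pi_j=\binom{d+1}j$, $0\le j\le d$, and $\mathbf c\tr x=(\partial+1)^{n-1}y$. Put
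\[
\vartheta=\mathbf c\tr x-r,\qquad\hat\vartheta=\mathbf c\tr\hat x-r .
\]
Let $\Theta\ge2$, depending only on $R$, bound $|\vartheta(t_0)|$. The map $\kappa_R$ is
\begin{align*}
u&=\hat u-K\sat(\hat\vartheta),\qquad \hat u=\pi\tr\eta+\hat\Psi\tr\eta^+,\\
\dot{\hat x}_j&=\hat x_{j+1}+\tbinom nj\lambda^j(y-\hat x_1),\qquad \hat x_{n+1}=0,\\
\dot\eta_j&=\eta_{j+1}\ \ (j<d),\qquad \dot\eta_d=u-\pi\tr\eta,\\
\dot{\hat\Psi}&=\eta^-(\eta_d-\hat\Psi\tr\eta^-)-\varpi(\hat\Psi)\hat\Psi .
\end{align*}
Here $\sat$ is smooth, bounded by $\Theta+4$, and equal to the identity on $[-\Theta-3,\Theta+3]$. The smooth function $\varpi$ takes values in $[0,1]$, vanishes for $\|\hat\Psi\|\le2R$, and equals $1$ for $\|\hat\Psi\|\ge3R$.

The gains $K,\lambda\ge1$ are chosen below. The constants $C$ depend on $R$ and the model, but not on $K$, $\lambda$, $t_0$ or $T$. We work on an interval $[t_0,T]$ on which $|\vartheta|\le\Theta+2$, and $q$ stands for $2$ or $\infty$.

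\textbf{Step 1: the agent and the filter.} Let $\tilde x=x-x^\star$. Since $(\partial+1)^{n-1}\tilde x_1=\vartheta+r-s^\star$,
\begin{equation}\label{e1}
\|\tilde x\|_q\le C(1+\|\vartheta\|_q).
\end{equation}
Hence $\dot x_n=g+b(u-u^\star+\delta)$, where $g=f(x,v,w)-f(x^\star,v,w)$ satisfies $|g|\le C\|\tilde x\|$.

Write the filter as $\dot\eta=A_1\eta+B_1u$, where $A_1$ is Hurwitz, and let $\tilde\eta=\eta-\eta^\star$. As in \cite{zlj}, the variable $\bar\eta=\tilde\eta-B_1x_n/b$ removes the input:
\[
\dot{\bar\eta}=A_1\bar\eta+A_1B_1x_n/b-B_1(g/b+\delta).
\]
It follows that
\begin{equation}\label{e2}
\|\tilde\eta\|_q\le C(1+\|\vartheta\|_q).
\end{equation}

\textbf{Step 2: the estimator.} Let $\tilde\Psi=\hat\Psi-\Psi$ and $e=\tilde\eta_d-\Psi\tr\tilde\eta^-$. Since $\eta^\star_d=\Psi\tr\eta^{\star-}$, we have $\eta_d-\hat\Psi\tr\eta^-=e-\tilde\Psi\tr\eta^-$. Also $2\tilde\Psi\tr\hat\Psi\ge\|\hat\Psi\|^2$ wherever $\varpi\ne0$. Therefore
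\[
\tfrac d{dt}\|\tilde\Psi\|^2\le e^2-(\tilde\Psi\tr\eta^-)^2-\varpi\|\hat\Psi\|^2 .
\]
As $e$ is bounded, $\|\hat\Psi\|_\infty\le C$. Integrating and using \eqref{e2},
\begin{equation}\label{e3}
\|\tilde\Psi\tr\eta^{\star-}\|_2+\|\dot{\hat\Psi}\|_2\le C(1+\|\vartheta\|_2).
\end{equation}

Let $\varkappa_j=\tilde\Psi\tr\partial^j\eta^{\star-}$ for $0\le j<d$. Then $\dot\varkappa=A_\Psi\varkappa+O(\|\dot{\hat\Psi}\|)$, where $A_\Psi$ is the companion matrix of $\Psi$. This system is observable from $\varkappa_0$. An output injection, bounded uniformly for $\|\Psi\|\le R$, moves all its eigenvalues to $-1$. So \eqref{e3} gives $\|\varkappa\|_2\le C(1+\|\vartheta\|_2)$.

Since $u^\star=\pi\tr\eta^\star+\Psi\tr\eta^{\star+}$, we have
\[
\hat u-u^\star=\pi\tr\tilde\eta+\hat\Psi\tr\tilde\eta^++\varkappa_1 .
\]
Collecting the estimates gives
\begin{equation}\label{e4}
\begin{gathered}
\dot\vartheta=-bK\sat(\hat\vartheta)+\Delta_1,\quad \dot x_n=-bK\sat(\hat\vartheta)+\Delta_2,\\
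\|\Delta_1\|_q+\|\Delta_2\|_q\le C(1+\|\vartheta\|_q).
\end{gathered}
\end{equation}

\textbf{Step 3: boundedness.} By \eqref{e4}, $|\dot\vartheta|,|\dot x_n|\le C_1K$ for a constant $C_1\ge1$. Hence $|\vartheta|\le\Theta+1$ up to the time $t_1=t_0+1/(C_1K)$.

The scaled errors $\varepsilon_j=\lambda^{n-j}(x_j-\hat x_j)$ satisfy $\dot\varepsilon=\lambda A_2\varepsilon+B_2\dot x_n$ for fixed matrices $A_2$ and $B_2$, with all eigenvalues of $A_2$ equal to $-1$. Also $|\vartheta-\hat\vartheta|\le C\|\varepsilon\|$. For $t\ge t_1$,
\[
\|\varepsilon(t)\|\le C\lambda^{n-1}e^{-\lambda/(2C_1K)}+CK/\lambda .
\]
Take $K$ so large that $K/R$ exceeds the bound on $\|\Delta_1\|_\infty$. Then take $\lambda$ so large that $\|\varepsilon\|\le1$ and $|\vartheta-\hat\vartheta|\le1$ for $t\ge t_1$. After $t_1$ the saturation is inactive, and $|\vartheta|$ decreases whenever $|\vartheta|\ge2$. Thus $|\vartheta|$ never exceeds $\Theta+1$. All states are bounded in terms of $R$, $K$ and $\lambda$, and $T$ can be taken arbitrarily large.

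\textbf{Step 4: the integral bound.} Take norms on $[t_1,T]$. The interval $[t_0,t_1]$ contributes at most a constant to the bounds in \eqref{e4}. After $t_1$ we have $\dot\vartheta=-bK\vartheta+bK(\vartheta-\hat\vartheta)+\Delta_1$. This equation and the observer equation give
\begin{align*}
\|\vartheta\|_2&\le C+C\|\varepsilon\|_2+\tfrac CK\big(1+\|\vartheta\|_2\big),\\
\|\varepsilon\|_2&\le C+\tfrac{CK}\lambda\big(1+\|\vartheta\|_2+\|\varepsilon\|_2\big).
\end{align*}
Choosing first $K$ and then $\lambda$ sufficiently large bounds $\|\vartheta\|_2$ independently of $T$. By \eqref{e1} and $\|r-s^\star\|_2\le R$, the same holds for $\|y-r\|_2$.\qed

\end{document}
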